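# Identifiability of Nonnegative Matrix Factorizations Beyond the Rank of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative matrix factorization (NMF) is used to decompose data into parts. Guarantees that it finds the correct parts almost always assume that the number of terms equals the rank of the data. This assumption fails when the parts occur in dependent combinations, and when their number is overestimated. We prove identifiability theorems for both situations, for random overlapping parts and with no regularization. We find all minimal factorizations of factorial articulation families that are neither separable nor completely sampled. We show that nonnegative rank is additive, and identifiability is preserved, under sparse superposition of arbitrary sub-models. We also show that $t$ superfluous terms can corrupt only $O(t)$ parts. For independent factors of densities $p$ and $q$, this holds when $p+q<1$, whereas for $p+q>1$ one superfluous term can corrupt every part.

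## 1 Introduction

Nonnegative matrix factorization writes a data matrix $S\in\mathbb R_+^{M\times N}$ as a product $WH$ of nonnegative matrices with inner dimension $R$. When the columns of $S$ are images, one hopes that the columns of $W$ are the parts from which the images were assembled (Lee and Seung, 1999). This hope is justified only if $S$ has no substantially different factorization.

The standard uniqueness theory assumes $\operatorname{rank}(S)=R$ (Laurberg et al., 2008; Huang et al., 2014; Krone and Kubjas, 2021; Gillis and Rajkó, 2023). Any two factorizations then differ by an $R\times R$ change of basis. Pan and Doshi-Velez (2016) call this ambiguity Type I. They point out that the rank assumption excludes the Swimmer data of Donoho and Stodden (2003), the example with which the subject began. When $\operatorname{rank}(S)<R$, a competing factor can lie in a different subspace, which gives their Types II and III. They ask for the size and structure of the whole solution set. They treat two cases: direct sums of sub-models, and separable, completely sampled factorial families.

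No simple answer is possible for all matrices, since solution sets can be essentially arbitrary bounded semialgebraic sets (Shitov, 2016). This leaves the question of whether the additional freedom of Types II and III spoils NMF on typical data made of overlapping parts.

In this paper we show that it does not, in three random models. The first has independent factors and an overestimated number of terms. The second is the model of Donoho and Stodden with both of its hypotheses removed. The third replaces direct sums by overlapping sums of arbitrary sub-models. To our knowledge, these are the first guarantees for unregularized NMF of dense random data in which the number of terms exceeds the rank. We also give examples showing that several of the resulting thresholds are sharp.

Our matrices may be strictly positive, so arguments about zero patterns do not seem to apply. The main idea is that every factorization of the observed matrix extends to most *unobserved* rows and columns. The extension is valid on all pairs of such rows and columns, including the exponentially rare pairs with disjoint supports. These unobserved zeros force each term to behave like a single true part.

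## 2 Brief Review of Nonnegative Matrix Factorization

We call the rows of $S$ *pixels* and its columns *images*. An *NMF with $L$ terms* is an exact factorization $S=W'H'$ with $W'\in\mathbb R_+^{M\times L}$ and $H'\in\mathbb R_+^{L\times N}$. The least possible $L$ is $\operatorname{rank}_+(S)$, and an NMF of that size is *minimal*.

A *monomial matrix* $\Pi$ is a permutation matrix with positive weights. The factorizations $(W',H')$ and $(W'\Pi,\Pi^{-1}H')$ are *equivalent*, and $S$ is *identifiable* if all its minimal NMFs are equivalent. In a minimal NMF the columns of $W'$ are nonzero and pairwise non-proportional, and so are the rows of $H'$. Hence either one of $W'\Pi$ and $\Pi^{-1}H'$ determines $\Pi$.

In a *factorial articulation family*, the $R=PA$ coordinates form $P$ parts with $A$ articulations each. We take every column of $H$ to be binary, with exactly one $1$ in each part, so that $\operatorname{rank}(H)\le R-P+1$. The sampling is *complete* if all $A^P$ such columns occur. The matrix $W$ is *separable* if it contains an $R\times R$ monomial submatrix. The closest earlier result is the following; our proofs do not use it.

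**Theorem 1** (Donoho and Stodden, 2003; Pan and Doshi-Velez, 2016). *Let $P\ge2$ and $A\ge3$, let $W$ be separable, and let the sampling be complete. Then the NMF $S=WH$ is unique within $\operatorname{col}(W)$. Other solutions with $R$ terms exist exactly when some row of $W$ is positive on every articulation of some part.*

Pan and Doshi-Velez also reduce the identifiability of a block-diagonal model to that of its blocks. Once sub-models share images, even additivity of the nonnegative rank can fail. For slack matrices of Cartesian products, it holds when one factor is a simplex (Grande et al., 2018) but not in general (see Liu, 2026, who credits the first counterexample to a manuscript released by Shitov). In another direction, Wang and Yuan (2026a,b) give a deterministic criterion for the uniqueness of a given nonnegative tensor decomposition, and an exact test that is polynomial for fixed $R$.

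We will use three standard tools.

**Theorem 2** (Warren, 1968; see Goldberg and Jerrum, 1995). *A list of $m\ge\ell$ real polynomials of degree at most $d$ in $\ell$ variables takes at most $(50dm/\ell)^\ell$ sign patterns in $\{-,0,+\}^m$.*

**Theorem 3** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). *Suppose that a semialgebraic family $\mathcal C$ of sets cuts at most $\Gamma$ subsets from any $2m$ points. Let $\hat\mu$ be the empirical law of $m$ independent samples from $\mu$, and let $\eta>0$. With probability at least $1-8\Gamma e^{-m\eta/4}$, every $E\in\mathcal C$ satisfies $\mu(E)\le2\hat\mu(E)+\eta$ and $\hat\mu(E)\le2\mu(E)+\eta$.*

The *maximal correlation* of a pair $(Y,Z)$ is the supremum of the correlations between $f(Y)$ and $g(Z)$. It does not increase when each side is given private randomness.

**Theorem 4** (Witsenhausen, 1975). *If the pairs $(Y_j,Z_j)$ are independent, the maximal correlation of $\big((Y_j)_j,(Z_j)_j\big)$ is the largest of their maximal correlations.*

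Two consequences of the definition will be useful. If the maximal correlation is at most $\rho$, then
$$\mathbb E\,(f(Y)-g(Z))^2\ge(1-\rho)\operatorname{Var}f(Y).\tag{1}$$
Also, if an event $\mathcal A$ about $Y$ and an event $\mathcal B$ about $Z$ never occur together, then
$$\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\le\rho^2\,\mathbb P(\mathcal A^c)\,\mathbb P(\mathcal B^c).\tag{2}$$

## 3 Characterizing Identifiability Beyond the Rank

Fix $\kappa\in(0,\frac12]$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. The constant $c_0=c_0(\kappa)>0$ is specified in Section 5.

Split the $R$ coordinates into $n$ *units*, where unit $i$ has $R_i$ coordinates. Write $w_i$ for the block of a vector $w$ in unit $i$. In each model below, $S=WH$, the rows of $W$ are i.i.d., and the columns of $H$ are i.i.d. We identify a pixel with its row $w$ of $W$, and an image with its column $x$ of $H$. The densities $p,q$ are positive and may depend on $R$.

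- **Independent model (I).** Every $R_i$ is $1$, and all entries are independent. An entry of $W$ is positive with probability $p$, and an entry of $H$ with probability $q$. The positive values have arbitrary laws, which may depend on the unit. We assume $p+q\le1-\kappa$.

- **Factorial model (F).** The units are the $R=PA$ articulations, and $W$ is as in (I). Each image is binary and selects one articulation of each part, uniformly and independently. We put $q=1/A$ and assume $A\ge3$, $p\le1-\kappa$ and $Ap^{A-2}\le c_0$.

- **Superposition model (S).** Let $S_1,\dots,S_n$ be arbitrary nonnegative matrices, each with at most $D$ rows and $D$ columns and with no zero row or column. Fix minimal NMFs $S_i=\hat W_i\hat H_i$ with $R_i$ terms. Independently for each $i$, the block $w_i$ is a uniformly random row of $\hat W_i$ with probability $p$, and zero otherwise. Likewise, $x_i$ is a uniformly random column of $\hat H_i$ with probability $q$, and zero otherwise. We assume $p+q\le c_0$.

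Model (F) allows every $A\ge3$ when $p$ is small, and every fixed $p<1$ when $A$ is large. In (S), an entry of $S$ is a sum of entries of the sub-models, so the law of $S$ does not depend on the chosen factorizations. We put $D=1$ in (I) and (F).

In (F), a pixel is *clear* if it has a zero in every part. This has probability $\theta=(1-p^A)^P$. In (I) and (S), every pixel is called clear and $\theta=1$. Let $M_0$ be the number of clear rows of $W$.

**Definition 1.** Let $(W',H')$ be an NMF of $S$ with at least $R$ terms, and compare its first $R$ terms with $(W,H)$. Let $a_i$ count the clear pixels at which $W'$ and $W$ differ in unit $i$. Let $b_i$ count the images at which $H'$ and $H$ differ in unit $i$. The *error* of $(W',H')$ is the minimum, over all equivalent factorizations, of
$$\sum_{i=1}^n\min\Big\{1,\ \frac{a_i}{pM_0}+\frac{b_i}{qN}\Big\}.$$

Thus the error is a fractional count of corrupted units. Each unit is measured against the size of its own support, and only exact equality counts as agreement.

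**Theorem 5.** *In any of the three models, let $L\ge R$ and suppose that*
$$\min\{\theta pM,\ qN\}\ \ge\ C\,D^2L^4\log\frac{2DL}{pq}.\tag{3}$$
*With probability at least $1-2^{-L}$, the following statements hold. For (b) and (c) in model (S), assume that every $S_i$ is identifiable.*

*(a) $\operatorname{rank}_+(S)=R$.*

*(b) Every NMF of $S$ with $R$ terms is equivalent to one of the form $(W',H)$. In (I) and (S), moreover, $W'=W$.*

*(c) For $1\le t\le L-R$, every NMF of $S$ with $R+t$ terms has error at most $Ct$.*

No assumption is made on the ranks or column spaces of the competing factors. In model (I), statements (a) and (b) belong to the classical full-rank setting, and the point is (c). In the other two models all three statements allow $\operatorname{rank}(S)<R$. The next two theorems hold under (3), on the same event.

**Theorem 6.** *In model (F) with $P\ge2$, we have $\operatorname{rank}(S)=R-P+1$. Put $\beta_{mb}=\min_aW_{m,(b,a)}$, where $(b,a)$ denotes articulation $a$ of part $b$. Up to equivalence, the minimal NMFs of $S$ are exactly the pairs $(W',H)$ with*
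$$W'_{m,(b,a)}=W_{m,(b,a)}-\beta_{mb}+y_{mb},\qquad y_{mb}\ge0,\qquad\sum_by_{mb}=\sum_b\beta_{mb}.\tag{4}$$
*The solution set is therefore a product of $M-M_0$ simplices of dimension $P-1$, and $S$ is identifiable if and only if every pixel is clear. Inequivalent solutions have different column spaces.*

**Theorem 7.** *In model (S), $\operatorname{rank}_+(S)=\sum_i\operatorname{rank}_+(S_i)$, and $S$ is identifiable if and only if every $S_i$ is identifiable.*

The moves (4) are those found by Pan and Doshi-Velez, which redistribute the Swimmer's torso among its limbs. Theorem 6 says that they remain the only ambiguity without separability or complete sampling.

We first illustrate the scope of the theorems.

**Example 1.** *Positive, rank-deficient and identifiable.* In (F), take $p=\frac12$, $A=\lceil6\log_2P\rceil$ and $M=N=\lceil R^{4.5}\rceil$, with $P\to\infty$. The expected number of pixels that are not clear is at most $MP^{-5}\to0$, and (3) holds with $L=R$. An entry of $S$ vanishes with probability $2^{-P}$. So with high probability $S$ is strictly positive, has rank $R-P+1$, and has a unique NMF with $R$ terms. Each pixel is covered by about half of all the articulations. □

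**Example 2.** *Both factors deficient.* Let $B$ be the $6\times9$ matrix of all factorial columns for $P=2$ and $A=3$, considered by Pan and Doshi-Velez. It has rank $5$ and eighteen ones. Every all-ones rectangle in $B$ has at most three entries, with equality only for the supports of the six rows. Hence $B$ is identifiable, with nonnegative rank $6$. In (S), let the $S_i$ alternate between $B$ and $B^\top$. Then $S$ has rank at most $5n$ and a unique NMF with $6n$ terms, in which neither factor has full rank. □

The next three examples show which hypotheses cannot be removed.

**Example 3.** *The threshold $p+q=1$ is sharp.* Take binary factors in (I), with fixed $p,q<1$ and $p+q>1$. Let $M,N\ge R$ be polynomial in $R$. Choose $\gamma$ with $1-q<\gamma<p$, and write $|w|=\sum_iw_i$. With high probability, every pixel has $\lambda(w):=|w|/(\gamma R)>1$ and every image has $|x|>(1-\gamma)R$. The identity
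$$\langle w,x\rangle=\sum_{i=1}^R\big(\lambda(w)-w_i\big)(1-x_i)+\lambda(w)\big(|x|-(1-\gamma)R\big)$$
is then an NMF with $R+1$ terms. Its left factor is strictly positive, so every column of it disagrees with every column of $W$ at about $(1-p)M$ pixels or more. Its error is $\Omega(R)$. □

**Example 4.** *Three articulations are needed.* Let $A=2$ and $P\ge2$, so that $x_1+x_2=x_3+x_4=1$. Each of $x_1,\dots,x_4$ is a sum of two of the products $x_1x_3,\ x_1x_4,\ x_2x_3,\ x_2x_4$. Replacing four rows of $H$ by these products gives an NMF with $R$ terms whose right factor has fewer nonzero entries than $H$. So (b) fails for every $W$. This is the counterexample of Pan and Doshi-Velez. □

**Example 5.** *The factor $\theta$ in (3) is needed.* In (F), with probability at least $1-\theta M$, no pixel is clear. Then (4) gives $S=W'H$ with $W'$ strictly positive. Let $1,2$ be articulations of one part, with $2$ occurring in some image. For small $\lambda>0$, subtract $\lambda$ times column $1$ of $W'$ from column $2$, and add $\lambda$ times row $2$ of $H$ to row $1$. This gives an NMF whose right factor has more nonzero entries than $H$, so (b) fails. The number of pixels needed to identify $H$ is thus $\theta^{-1}$, up to a factor polynomial in $R/p$. □

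**Remark 1.** The linear dependence on $t$ in (c) is optimal for $t\le R$. In (I), split $t$ true terms in two by halving their sets of pixels. At least $t$ units must then be compared with columns whose supports have about half the correct size.

## 4 Extending a Factorization to Unseen Data

In this section we extend an arbitrary NMF of $S$ to new pixels and images, and describe the pairs on which it will be tested.

Let $\mu$ be the law of a pixel conditioned on being clear, and let $\nu$ be the law of an image. Let $\hat\mu$ and $\hat\nu$ be the empirical laws of the clear rows of $W$ and of the columns of $H$. Put
$$\delta=c_*/D,\qquad\eta=\delta/(RD).$$
The small constant $c_*$ is chosen last. Only the constant in (3) depends on it.

**Definition 2.** Given a subspace $U\subset\mathbb R^L\times\mathbb R^R$, a *lift* of $w$ is a vector $u\ge0$ with $(u,w)\in U$. Let $\mathcal C$ be the family of all sets
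$$\{w:\ w\text{ has no lift}\}\qquad\text{and}\qquad\{w:\ \text{some lift }u\text{ of }w\text{ has }u_i\ne w_i\},$$
as $U$ and $i$ vary. Here $u_i$ refers to unit $i$ among the first $R$ coordinates of $u$.

The next lemma rests on describing a factorization by few real parameters, as in Arora et al. (2012) and Moitra (2016).

**Lemma 1.** *Under (3), with probability at least $1-2^{-L-1}$, every $E\in\mathcal C$ satisfies*
$$\mu(E)\le2\hat\mu(E)+p\eta,\qquad\hat\mu(E)\le2\mu(E)+p\eta,$$
*and the same inequalities with $\nu,\hat\nu,q$ in place of $\mu,\hat\mu,p$.*

*Proof.* Write $U=\ker(B\mid B')$, and regard the $(L+R)^2\le4L^2$ entries of this square matrix as parameters. Given $w$ and $i$, consider the homogeneous system
$$Bu+\lambda B'w=0,\qquad y=u_i-\lambda w_i$$
in the unknowns $(u,\lambda,y)$. The sign vectors of its solutions determine whether $w$ belongs to the two sets of Definition 2.

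These sign vectors are determined by the signs of the minors of the coefficient matrix. Indeed, Cramer's rule gives the signs of the solutions of minimal support, and every solution is a sum of such solutions without cancellation (Rockafellar, 1969). The matrix has at most $3L$ rows and $3L$ columns. It therefore has at most $2^{6L}$ minors, each of degree at most $3L$ in the parameters.

By Theorem 2, the number of subsets cut from $2m$ points satisfies $\log\Gamma\le CL^2(L+\log m)$. So Theorem 3 with accuracy $\eta'\le1$ fails with probability at most $2^{-L-3}$ once $m\ge CL^3\log(2/\eta')/\eta'$. By Chernoff's bound, $M_0\ge\theta M/2$ except with probability $2^{-L-3}$. Given $M_0$, the clear rows are independent samples from $\mu$. Now apply the estimate with $\eta'=p\eta$ and with $\eta'=q\eta$. □

From now on, fix $W,H$ satisfying Lemma 1, and fix any NMF $S=W'H'$ with $R+t$ terms, where $0\le t\le L-R$. Define lifts of pixels using the row space of $(W'\mid W)$. Define lifts of images using the column space of $\binom{H'}{H}$. We pad with zero coordinates when applying Lemma 1.

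Each observed pixel or image has a lift, namely its row of $W'$ or column of $H'$. Therefore
$$\mu(\text{no lift})\le p\eta,\qquad\nu(\text{no lift})\le q\eta.\tag{5}$$
If $u$ lifts $w$ and $v$ lifts $x$, then $(u,w)=(W'^\top a,W^\top a)$ and $(v,x)=(H'b,Hb)$ for some real vectors $a,b$. Since $W'H'=WH$,
$$u^\top H'=w^\top H,\qquad W'v=Wx,\qquad\langle u,v\rangle=\langle w,x\rangle.\tag{6}$$
The last identity holds for *every* liftable pair. We may therefore couple $\mu$ and $\nu$ in any way we like.

**Definition 3.** A *background* is a random pair $(w,x)$ with marginals $\mu,\nu$, constructed as follows. We first draw disjoint sets $T$ and $X$ of units, on which $w$ and $x$ will be nonzero.

- In (I) and (S), each unit independently lies in $T$, in $X$, or in neither, with probabilities $p$, $q$ and $1-p-q$.
- In (F), draw $T$ according to $\mu$, and call the units outside $T$ *free*. Let $X$ select a uniformly random free articulation in each part. By symmetry, $X$ has the law prescribed by $\nu$.

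The nonzero blocks are then drawn independently. A unit is *neutral* if it lies outside $T\cup X$. We write $\mathbb P_i$ for probability conditioned on $i$ being neutral.

All remaining probabilities refer to the background unless stated otherwise. A *group* means a part in (F) and a single unit otherwise; different groups are independent. Write $T+i=T\cup\{i\}$. Let $X^i=X\cup\{i\}$ in (I) and (S). In (F), let $X^i$ be $X$ with the articulation in the part of $i$ set to $i$.

In (I) and (F), let $\hat W_i,\hat H_i$ be $1\times1$ matrices containing fresh independent positive values for unit $i$, with $\hat H_i=1$ in (F). The *variants at $i$* are the following vectors.

- If $i$ is neutral, they are the pixels $w^i$ obtained by inserting a row of $\hat W_i$ into $w$, and the images $x^i$ obtained by inserting a column of $\hat H_i$ into $x$. In (F), the old articulation is erased.
- If $i\in T$, the variant is $w$ with block $i$ erased.
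- If $i\in X$, and only in (I), the variant is $x$ with block $i$ erased.

For neutral $i$ we have $(T+i)\cap X^i=\{i\}$, so the numbers $\langle w^i,x^i\rangle$ form the matrix $\hat W_i\hat H_i$. Comparing disjoint pairs with uniquely intersecting pairs is familiar from lower bounds for set disjointness and extended formulations (Razborov, 1992; Fiorini et al., 2015).

We say that unit $i$ *fails* if $w$, $x$, or a variant at $i$ has no lift.

**Lemma 2.** *The background has the following properties.*

*(a) Each unit is neutral with the same probability $s\ge c$. Two distinct units are both neutral with probability at least $c$, and this remains true given any value of $X$ that avoids them.*

*(b) The maximal correlation of $(T,X)$ is at most $C\sqrt{pq}$. Under $\mathbb P_i$ it is at most $1-c$.*

*(c) For every Borel set $E$,*
$$\mathbb P(i\text{ neutral, some }w^i\in E)\le\frac Dp\,\mu(E),\qquad\mu(E\cap\{w_i\ne0\})\le2p\,\mathbb P_i(\text{some }w^i\in E).$$
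*The same holds for images, with $\nu$ and $q$.*

*(d) Both $\mathbb P(i\text{ fails})$ and $\mathbb P_i(i\text{ fails})$ are at most $C\delta/R$.*

*Proof.* (a) This is immediate in (I) and (S). In (F), let $a$ be an articulation, and let $J$ be a set of other articulations of the same part. Then
$$\mathbb P(a\in X,\ J\text{ free})\ge\kappa^{|J|+1}/A,\qquad\mathbb P(a\in X)=1/A.$$
So, given $X$, two units outside $X$ are both neutral with probability at least $\kappa^4$. Since $A\ge3$, the set $X$ avoids two given units with probability at least $1/3$.

(b) By Theorem 4 it suffices to consider one group. In (I) and (S), the squared correlation is $pq/(pq+1-p-q)$, which is at most both $pq/\kappa$ and $1/(1+4\kappa)$. Under $\mathbb P_i$, the group of $i$ is constant.

In (F), let $m$ be the number of free articulations in the group. A function of variance $1$ on $A$ points, averaged over a uniform $m$-subset, has variance $\frac{A-m}{m(A-1)}\le\frac1m$. The squared maximal correlation is the expectation of this ratio. The law of $m$ is $\operatorname{Bin}(A,1-p)$ conditioned on $m\ge1$. For the unconditioned binomial,
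$$\mathbb E\,\frac{A-m}{m+1}=\frac p{1-p}(1-p^A).$$
Using $1/m\le2/(m+1)$, the squared correlation is at most $2p/(\kappa(A-1))\le3pq/\kappa$.

For the group of $i$ under $\mathbb P_i$, the same variance formula applies with $A-1$ and $m-1$. In both cases the ratio is at most $1$, and at most $\frac12$ when $m\ge3$. We have $\mathbb P(m\ge3)\ge\kappa^3$. Conditioning on $i$ being neutral only increases this probability, because $\mathbb P(i\text{ neutral}\mid m)=(m-1)/A$. So every squared correlation is at most $1-\kappa^3/2$.

(c) If $i\notin T_0$ and $T_0+i$ is clear, then
$$\mu(T=T_0+i)=\frac p{1-p}\,\mu(T=T_0).\tag{7}$$
When $i$ is neutral, $T+i$ is clear. A uniformly random row of $\hat W_i$ has the law of a nonzero block $w_i$, and there are at most $D$ rows. This proves the first inequality.

Under $\mathbb P_i$, the set $T+i$ has the law of $T$ under $\mu(\cdot\mid i\in T)$, except that in (F) it is reweighted by a factor $(m-1)/m\in[\frac12,1]$. Since $\mu(i\in T)\le p$, the second inequality follows. For images, $X^i$ has under $\mathbb P_i$ exactly the law of $X$ under $\nu(\cdot\mid i\in X)$, and $\nu(i\in X)=q$. This gives both inequalities.

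(d) By (7), the probability that $i\in T$ and the erased variant lies in $E$ is at most $\mu(E)/\kappa$. The analogous bound holds for images in (I). Combining these with (5) and (c) gives $\mathbb P(i\text{ fails})\le CD\eta=C\delta/R$. Now use $s\ge c$. □

**Lemma 3.** *Let $z\in\mathbb R^R$.*

*(a) If $\langle z,w\rangle=0$ outside a set of $\mu$-measure at most $cp/D$, then $\hat W_iz_i=0$ for every $i$. In (I) and (F), this means $z=0$. The analogous statement holds for images in (I) and (S).*

*(b) In (F), if $\langle z,x\rangle=0$ outside a set of $\nu$-measure less than $q/2$, then $z$ is constant on each part, and these constants sum to zero.*

*Proof.* (a) By Lemma 2(a,c), with positive probability $i$ is neutral while $w$ and all the $w^i$ avoid the exceptional set. Subtract the resulting equations.

(b) Let $i,j$ lie in one part. Setting the articulation of a random image to $i$, or to $j$, gives a law bounded by $\nu/q$. With positive probability both results avoid the exceptional set, so $z_i=z_j$. Any image outside the exceptional set then shows that the constants sum to zero. □

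The complement of any subspace $V\subset\mathbb R^R$ belongs to $\mathcal C$, as one sees by taking $U=\mathbb R^L\times V$. Lemmas 1 and 3 therefore give the following.

**Corollary 1.** *In (I) and (F), the clear rows of $W$ span $\mathbb R^R$. In (I), the rows of $H$ are linearly independent. In (F), $z^\top H=0$ exactly when $z$ is constant on parts, with constants summing to zero. In particular, the rows of $H$ indexed by a clear set $T$ are linearly independent.*

## 5 Characterizing the Terms of a Factorization

In this section we show that nearly every term of $(W',H')$ belongs to a single unit.

For a term $k$, let $F_k$ consist of the sets $T$ of units such that some $w\ge0$ vanishing outside $T$ has a lift with $u_k>0$. Define $G_k$ in the same way from lifts of images. Both families are closed under taking supersets. By (6), they are *cross-intersecting*: every member of $F_k$ meets every member of $G_k$.

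**Definition 4.** Term $k$ *serves* a neutral unit $i$ if $T+i\in F_k$ and $X^i\in G_k$. It is *regular* if $T\in F_k$, or $X\in G_k$, or it serves some neutral unit. Put
$$\varepsilon_k=\mathbb P(k\text{ is not regular}),\qquad I_{ik}=\mathbb P_i(k\text{ serves }i).$$

For distinct neutral units $i,j$, each of $T,\ T+i$ is disjoint from each of $X,\ X^j$. Also $T\cap X^i=\emptyset$. Hence the three ways of being regular exclude one another, and a term serves at most one unit.

The next lemma is a stability statement in the spirit of Friedgut, Kalai and Naor (2002). We prove it directly, with a constant that does not deteriorate as $p$ or $q$ tends to zero.

**Lemma 4.** *There is a constant $C_1\ge1$ with the following property. For every term $k$ there is a set $J_k$ of at most one unit such that*
$$\sum_i\big|I_{ik}-\mathbf 1[i\in J_k]\big|\le C_1\varepsilon_k.$$

*Proof.* Drop the index $k$. Define
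$$\mathcal A(T)=\{i\notin T:\ T+i\text{ is clear and lies in }F\},\qquad\mathcal B(X)=\{i\notin X:\ X^i\in G\},$$
except that $\mathcal A(T)=\emptyset$ if $T\in F$, and $\mathcal B(X)=\emptyset$ if $X\in G$.

Suppose $\mathcal A(T)$ contains distinct units $i,j$. Every member of $G$ disjoint from $T$ contains both. Regularity then requires $X$ to contain $i$ or $j$, and in (F) it requires $i,j$ to lie in different parts. Given $T$, the set $X$ avoids both units with probability at least $\kappa^2$ in (I) and (S). For different parts in (F), this probability is at least $\frac14$, since $T+i$ and $T+j$ are clear. Therefore $\mathbb P(|\mathcal A(T)|\ge2)\le C\varepsilon$.

Suppose $\mathcal B(X)$ contains distinct units $i,j$, and both are neutral. Then $X\notin G$, and $T\notin F$ because $T$ misses $X^i$. For a served unit $l$, the set $T+l$ would have to meet both $X^i$ and $X^j$, forcing $l=i$ and $l=j$. So the term is not regular. Lemma 2(a) gives $\mathbb P(|\mathcal B(X)|\ge2)\le C\varepsilon$.

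Call the background *bad* if the term is not regular, or $|\mathcal A(T)|\ge2$, or $|\mathcal B(X)|\ge2$. This has probability at most $C\varepsilon$. Let $f_i,g_i,\chi_i$ be the indicators of the events $\mathcal A(T)=\{i\}$, $\mathcal B(X)=\{i\}$, and "$i$ is served".

If the background is not bad and $i$ is neutral, then $f_i=g_i=\chi_i$. Indeed, a served unit lies in both $\mathcal A(T)$ and $\mathcal B(X)$. Conversely, if $f_i=1$ or $g_i=1$, then $T\notin F$ and $X\notin G$. Some unit is therefore served, and it must be $i$.

Each of $\sum_if_i$, $\sum_ig_i$ and $\sum_i\chi_i$ is at most $1$. Hence
$$s\sum_i\mathbb E_i\big(|f_i-\chi_i|+|g_i-\chi_i|\big)\le4\,\mathbb P(\text{bad})\le C\varepsilon.$$
Now $f_i$ depends only on $T$, and $g_i$ only on $X$. By (1) and Lemma 2(b), the variances of the $f_i$ under $\mathbb P_i$ sum to at most $C\varepsilon$. Since $I_i=\mathbb E_i\chi_i$, it follows that
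$$\sum_i\min\{I_i,1-I_i\}\le C\varepsilon.$$

If at most one $I_i$ exceeds $\frac12$, take $J=\{i:I_i>\frac12\}$. Otherwise let $I_i,I_j>\frac12$ with $i\ne j$. Both units are neutral with probability at least $c$, and then one of them is not served. Thus $(1-I_i)+(1-I_j)\ge c$, which gives $\varepsilon\ge c$. In this case $J=\emptyset$ works, because $\sum_iI_i\le1/s$. □

Lemmas 2 and 4 used only $p+q\le1-\kappa$ in (I) and (S), and $A\ge3$, $p\le1-\kappa$ in (F). We may therefore set
$$c_0=\frac1{24C_1}.$$

If $J_k=\{i\}$, call $i$ the *home* of term $k$. Let $h_i$ be the number of terms with home $i$, and put $\mathcal E=\sum_k\varepsilon_k$.

Suppose that $i$ is neutral and does not fail. By (6), any choice of lifts of its variants is an NMF of $\hat W_i\hat H_i$. Each nonzero term of this NMF serves $i$. So at least $R_i$ terms serve $i$, and $\sum_kI_{ik}\ge R_i(1-C\delta/R)$. Together with Lemma 4, this gives
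$$\sum_{i,k}I_{ik}\ge R-C\delta,\qquad\sum_i(R_i-h_i)_+\le C_1\mathcal E+C\delta.\tag{8}$$

It remains to show that there is little room for irregular terms.

**Proposition 1.** $\mathcal E\le6t+C\delta$.

*Proof.* We treat the three models in turn.

*Model (I).* Suppose $j\in T$ does not fail. Let $u$ lift $w$, and let $u'$ lift its variant at $j$. Both lifts are supported on $\{k:T\in F_k\}$. By (6), $(u-u')^\top H'$ is a positive multiple of row $j$ of $H$. These rows are independent by Corollary 1, so
$$\#\{k:T\in F_k\}\ge\#\{j\in T:\ j\text{ does not fail}\}.\tag{9}$$
The same argument applies to $X$ and the families $G_k$. Each neutral unit that does not fail is served by a term of its own. These three collections of terms are disjoint, so there are at least as many regular terms as units that do not fail. Taking expectations gives $\mathcal E\le t+C\delta$.

*Model (S).* We claim that every term satisfies
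$$\sum_iI_i\le1-\varepsilon/2.\tag{10}$$
Here $s=1-p-q$, and
$$s\sum_iI_i=1-\varepsilon-\mathbb P(T\in F)-\mathbb P(X\in G).$$
If the term has home $i$, then $\mathbb P(T\in F)\ge pI_i$, $\mathbb P(X\in G)\ge qI_i$ and $I_i\ge1-C_1\varepsilon$. The right side is at most $s-\varepsilon+(p+q)C_1\varepsilon\le s-\varepsilon/2$, which gives (10).

Suppose the term has no home. If $\varepsilon\le1/(2C_1)$, then $\sum_iI_i\le\frac12$ by Lemma 4. Otherwise $p+q\le\varepsilon/2$, and the right side is at most $1-\varepsilon\le s-\varepsilon/2$. This proves (10). Summing over terms and using (8) gives $\mathcal E\le2t+C\delta$.

*Model (F).* Call a free unit *open* if its part has at least three free articulations. Let $\zeta$ be the probability that a given unit is free but not open. Then
$$\zeta\le\frac{(1-p)(A-1)p^{A-2}}{1-p^A}\le c_0.$$
For each term define
$$\phi(T)=\mathbf 1[T\in F]+\sum_{i\text{ open}}\mathbf 1[T+i\in F]\ \mathbb P(X^i\in G\mid T).$$

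We first show that
$$\mathbb P(\text{not regular}\mid T)\le3\,(1-\phi(T)).\tag{11}$$
If $T\in F$, the sum vanishes and both sides of (11) are zero. Otherwise, let $m$ be the number of open $i$ with $T+i\in F$. Every member of $G$ disjoint from $T$ contains all $m$ of them, so $\phi\le m3^{1-m}$. If $m\ne1$, this is at most $\frac23$ and (11) follows. If $m=1$, the term is regular whenever $X^i\in G$ for that one unit $i$: either $X=X^i$, or $i$ is neutral and served. This proves (11).

Next, suppose the term has home $i$, and put $d=1-I_i\le C_1\varepsilon$. Let $Z$ be the event that $i$ is free but not open, and let $g=\mathbb P(X^i\in G\mid T)$. The variable $g$ depends only on the other parts, so it is independent of $Z$. Moreover $\mathbb E(1-g)\le d$.

On $Z\cap\{g>\frac13\}$ we have $\phi=0$. Indeed, $T\notin F$ because $T$ misses $X^i$. An open unit $j$ lies in another part, and $T+j\in F$ would force $j\in X$ whenever $X^i\in G$, giving $g\le\frac13$. Markov's inequality now yields
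$$\mathbb E\big[(1-\phi)\mathbf 1_Z\big]\ge\zeta\,(1-\tfrac32d).$$

Given its size, the trace of $T$ on the part of $i$ is a uniform subset of the other $A-1$ articulations, both on $Z$ and under $\mathbb P_i$. Its size is at least $A-2$ on $Z$, and at most $A-2$ under $\mathbb P_i$. Since $F$ is closed under supersets,
$$\mathbb P(T+i\notin F\mid Z)\le\mathbb P_i(T+i\notin F)\le d.$$
Also $\mathbb P(X^i\notin G\mid Z)\le d$. On $Z$, the term is regular whenever $T+i\in F$ and $X^i\in G$. Hence $\mathbb P(Z,\text{ not regular})\le2\zeta d$. Applying (11) outside $Z$, we obtain
$$\mathbb E(1-\phi)\ge\zeta(1-\tfrac32d)+\tfrac13(\varepsilon-2\zeta d)\ge\zeta+(\tfrac13-3\zeta C_1)\varepsilon.\tag{12}$$
For a term with no home, (11) gives $\mathbb E(1-\phi)\ge\varepsilon/3$.

Finally, we bound $\sum_k\phi_k$ from below. Inequality (9) holds in (F) with the same proof, since $T$ is clear. The contribution of an open unit $i$ to $\sum_k\phi_k(T)$ is the expected number of terms serving $i$, given $T$ and given that $i$ is neutral. This is at least $1-\frac32\mathbb P(i\text{ fails}\mid T)$. Each unit is in $T$ or open with probability $1-\zeta$, so
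$$\sum_k\mathbb E\phi_k\ge(1-\zeta)R-C\delta.$$
Summing the lower bounds on $\mathbb E(1-\phi_k)$ over all $R+t$ terms and using (8) gives
$$(\tfrac13-3\zeta C_1)\,\mathcal E\le t+\zeta\Big(R-\sum_ih_i\Big)+C\delta\le t+\zeta C_1\mathcal E+C\delta.$$
Since $\zeta C_1\le\frac1{24}$, the proposition follows. □

*Proof of Theorem 5(a).* An NMF with fewer than $R$ terms can be padded with zero columns and rows to have exactly $R$. With $t=0$, Proposition 1 and (8) give $\mathcal E\le C\delta$ and $h_i\ge R_i$ for every $i$, provided $c_*$ is small. So each of the $R$ terms has a home, which it serves with positive probability. A padded term has $F_k=\emptyset$ and serves nothing. This is a contradiction. □

## 6 Characterizing the Solution Set

We now pass from supports to values. Until the proof of Theorem 7, assume in (S) that every $S_i$ is identifiable. Then $\hat W_i\hat H_i$ is identifiable in all three models.

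Let $E_i$ be the set of pixels $w$ having a lift with $u_i\ne w_i$. Let $E_i'$ be the corresponding set of images. Both belong to $\mathcal C$.

**Proposition 2.** *There are numbers $\delta_i\ge0$ with $\sum_i\delta_i\le C(t+\delta)$ such that, after replacing $(W',H')$ by an equivalent factorization,*
$$\mu(E_i)\le Cp\,\delta_i\quad\text{and}\quad\nu(E_i')\le Cq\,\delta_i\qquad\text{whenever }\delta_i\le c.$$

*Proof.* By (8) and Proposition 1,
$$\sum_i|h_i-R_i|\le t+2\sum_i(R_i-h_i)_+\le C(t+\delta).$$
Put $\delta_i=1$ if $h_i\ne R_i$. For each remaining unit, let $K_i$ be the set of terms with home $i$, and put
$$\delta_i=\mathbb P_i(i\text{ fails})+\sum_k\big|I_{ik}-\mathbf 1[k\in K_i]\big|.$$
The bound on $\sum_i\delta_i$ follows from Lemma 2(d), Lemma 4 and Proposition 1. The sets $K_i$ are disjoint, so we may permute the terms to place each $K_i$ in the coordinates of unit $i$. Fix a unit with $\delta_i\le c$.

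*Where the unit is present.* With $\mathbb P_i$-probability at least $1-\delta_i$, unit $i$ does not fail and is served by exactly the terms in $K_i$. On this event, any choice of lifts of the variants, restricted to $K_i$, is a minimal NMF of $\hat W_i\hat H_i$. It therefore has the form $(\hat W_i\Pi,\Pi^{-1}\hat H_i)$. Either factor determines $\Pi$, so $\Pi$ does not depend on the choice of lifts.

Define $Y$ to be the monomial matrix $\Pi$ such that all the $w^i$ have lifts and every choice of them restricts to $\hat W_i\Pi$. Put $Y=0$ if there is no such matrix. Define $Y'$ similarly from the $x^i$ and $\Pi^{-1}\hat H_i$. Then $Y$ depends only on $(w,\hat W_i)$, $Y'$ depends only on $(x,\hat H_i)$, and
$$\mathbb P_i(Y=Y'\ne0)\ge1-\delta_i.$$

Apply (1) and Lemma 2(b) to the indicators of $Y\in\mathcal Q$ and $Y'\in\mathcal Q$. For every Borel set $\mathcal Q$ of matrices, $\mathbb P_i(Y\in\mathcal Q)$ is at most $C\delta_i$ or at least $1-C\delta_i$, where we may assume $C\delta_i<\frac13$. Each partition into dyadic cubes therefore has exactly one cube of probability at least $1-C\delta_i$; otherwise some union of cubes would have probability in $[\frac13,\frac23]$. These cubes are nested, so $Y$ has an atom of probability at least $1-C\delta_i$.

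This atom is a monomial matrix. Permute and rescale the terms in $K_i$ so that it becomes the identity. With $\mathbb P_i$-probability at least $1-C\delta_i$, no $w^i$ then lies in $E_i$ and no $x^i$ lies in $E_i'$. Lemma 2(c) gives
$$\mu(E_i\cap\{w_i\ne0\})\le Cp\,\delta_i,\qquad\nu(E_i'\cap\{x_i\ne0\})\le Cq\,\delta_i.$$

*Where the unit is absent.* If $w\in E_i$ and $w_i=0$, then $T\in F_k$ for some $k\in K_i$. The same holds for images. Put $d_k=1-I_{ik}$, so that $\sum_{k\in K_i}d_k\le\delta_i$. It suffices to prove
$$\mathbb P(T\in F_k,\ i\notin T)\le Cpq\,d_k,\qquad\mathbb P(X\in G_k,\ i\notin X)\le Cpq\,d_k.\tag{13}$$
Let $T^-,X^-$ be the traces of $T,X$ outside the group of $i$. Their joint law is the same under $\mathbb P$ and $\mathbb P_i$.

Consider the events "some member of $F_k$ avoiding $i$ has trace $T^-$" and "$X^-+i\in G_k$". By cross-intersection they never occur together, and the second has probability at least $1-d_k$. So (2) and Lemma 2(b) give the first bound in (13).

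For the second bound, fix a possible trace $\xi\ne\{i\}$ of $X$ on the group of $i$. Thus $\xi$ is empty or a single articulation. The events
$$\mathcal A=\{\text{some member of }F_k\text{ avoiding }\xi\text{ has trace }T^-\},\qquad\mathcal B=\{X^-\cup\xi\in G_k\}$$
never occur together. Under $\mathbb P_i$, the event $T\cap\xi=\emptyset$ has probability at least $c$ and is independent of $T^-$. If it holds and $\mathcal A$ does not, then $T+i\notin F_k$. Hence $\mathbb P(\mathcal A^c)\le Cd_k\le\frac12$, and (2) gives $\mathbb P(\mathcal B)\le Cpq\,d_k$. Averaging over $\xi$ completes the proof. □

*Proof of Theorem 5(c).* Use the factorization of Proposition 2. Each row of $W'$ lifts the corresponding row of $W$, so $a_i\le M_0\,\hat\mu(E_i)$. Similarly $b_i\le N\hat\nu(E_i')$. By Lemma 1, a unit with $\delta_i\le c$ contributes at most $C\delta_i+2\eta$ to the error. Any other unit contributes at most $1\le C\delta_i$. The total is at most $C(t+\delta)$, which is at most $Ct$ for $t\ge1$. □

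*Proof of Theorem 5(b).* Now $t=0$, so $\sum_i\delta_i\le C\delta$ and Proposition 2 applies to every unit. Outside a set of $\mu$-measure at most $p\eta+Cp\delta$, every pixel is a lift of itself.

Let $x$ be any column of $H$, and let $v$ be the corresponding column of $H'$. By (6), $\langle w,v-x\rangle=0$ for all these pixels. If $c_*$ is small, Lemma 3(a) gives $\hat W_iv_i=\hat W_ix_i$ for every $i$.

In (I) and (F), this says $v=x$. In (S), if $x_i=0$, then $v_i=0$, because $v_i\ge0$ and $\hat W_i$ is nonnegative with no zero column. Otherwise $x_i$ is a column of $\hat H_i$. Replacing that column by $v_i$ gives a minimal NMF of $S_i$ with the same left factor, so identifiability forces $v_i=x_i$.

Thus $H'=H$. In (I) and (S), exchanging pixels and images gives $W'=W$. □

*Proof of Theorem 6.* By Corollary 1, $W$ has rank $R$ and $H$ has rank $R-P+1$, which gives the rank of $S$. By Theorem 5, the minimal NMFs are, up to equivalence, the pairs $(W',H)$ with $W'\ge0$ and $(W'-W)H=0$. By Corollary 1, the last condition says that each row of $W'-W$ is constant on parts, with constants summing to zero. Together with nonnegativity, this is (4).

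For a fixed pixel $m$, the admissible vectors $(y_{mb})_b$ form a point if the pixel is clear, and a simplex of dimension $P-1$ otherwise. Finally, suppose two solutions $W',W''$ of (4) have the same column space, so that $W''=W'Q$. Both agree with $W$ on the clear rows, which span $\mathbb R^R$. Hence $Q=I$. In particular, different solutions of (4) are inequivalent. □

*Proof of Theorem 7.* Theorem 5 gives additivity, and gives identifiability of $S$ when all the $S_i$ are identifiable.

For the converse, consider the event that every row and column of every $S_i$ is selected in the sample. Its failure probability is at most $nD(e^{-pM/D}+e^{-qN/D})\le2^{-L-1}$, and we include it in the event of Theorem 5. If $S_i$ is not identifiable, it has two minimal NMFs with different multisets of rank-one terms. Use each in turn for unit $i$, keeping the other units fixed. All rows and columns of $S_i$ occur, so the two resulting minimal NMFs of $S$ also have different multisets of terms. □

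## 7 Discussion

When the number of terms exceeds the rank, the competing factorizations can no longer be parametrized by changes of basis. We have shown that, for random overlapping parts, they can be controlled by extending them to unseen data. In our three models, the freedom of Types II and III reduces to three things: ambiguities already present in a sub-model, the redistribution of pixels covered by a whole part, and damage proportional to the number of superfluous terms. Several questions remain open.

### 7.1 The Number of Pixels and Images

The factor $\theta^{-1}$ in (3) is necessary, but we do not expect the exponent in $L^4$ to be optimal. Three powers come from Lemma 1, and the fourth from controlling all units at once. We do not know whether a nearly linear number of pixels and images suffices when the densities and $\theta$ are constant. We have made no attempt to optimize $c_0$.

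### 7.2 Denser Superpositions

For independent parts, Theorem 5(c) and Example 3 locate the transition at $p+q=1$, leaving the critical line open. For arbitrary sub-models we require $p+q\le c_0$. The reason is that the count (9) measures ordinary rank, which may be smaller than $R_i$. It would be interesting to know whether Theorem 7 holds for all $p+q<1$.

### 7.3 Approximate NMFs and Algorithms

Our results concern exact factorizations, and they supply no efficient algorithm. They do show that any method which reaches an exact fit has found essentially the right parts, even with a few terms too many and without a sparsity or volume penalty. A version with explicit noise tolerance would require replacing the families $F_k$ and $G_k$ by thresholded ones, and is a natural next step.

## References

- S. Arora, R. Ge, R. Kannan and A. Moitra (2012). Computing a nonnegative matrix factorization – provably. *STOC*.
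- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- D. Donoho and V. Stodden (2003). When does non-negative matrix factorization give a correct decomposition into parts? *NIPS* 16.
- S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf (2015). Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62.
- E. Friedgut, G. Kalai and A. Naor (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29.
- N. Gillis and R. Rajkó (2023). Partial identifiability for nonnegative matrix factorization. *SIAM J. Matrix Anal. Appl.* 44.
- P. Goldberg and M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- F. Grande, A. Padrol and R. Sanyal (2018). Extension complexity and realization spaces of hypersimplices. *Discrete Comput. Geom.* 59.
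- K. Huang, N. Sidiropoulos and A. Swami (2014). Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.* 62.
- R. Krone and K. Kubjas (2021). Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.* 42.
- H. Laurberg, M. Christensen, M. Plumbley, L. Hansen and S. Jensen (2008). Theorems on positive data: on the uniqueness of NMF. *Comput. Intell. Neurosci.*
- D. Lee and H. S. Seung (1999). Learning the parts of objects by non-negative matrix factorization. *Nature* 401.
- M. Liu (2026). Unbounded savings in the extension complexity of Cartesian products. arXiv:2611.33631.
- A. Moitra (2016). An almost optimal algorithm for computing nonnegative rank. *SIAM J. Comput.* 45.
- W. Pan and F. Doshi-Velez (2016). A characterization of the non-uniqueness of nonnegative matrix factorizations. arXiv:1604.00653.
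- A. Razborov (1992). On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106.
- R. T. Rockafellar (1969). The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*.
- Y. Shitov (2016). A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068.
- H. Wang and M. Yuan (2026a). Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606.
- H. Wang and M. Yuan (2026b). Structure and exact certification of nonnegative tensor decompositions. arXiv:2610.32787.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- H. Witsenhausen (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.
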